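# A Short Proof of Consistent Basis Selection in Functional Linear Regression for Functional Response

Claude

*Autonomous unpublished manuscript*

**Abstract**

Han and Shin proposed a two-step estimator for a functional linear model whose coefficient function has a fixed finite expansion in given bases. We give a short, self-contained proof of their convergence rates, selection consistency and $\sqrt n$-consistency. The setting is theirs: finite second moments, noise independent of the covariate, nonsingular Gram matrices, and weighted group penalties that are small on the true basis functions and large on the others. In each step, one inequality bounds the error and excludes the spurious basis functions at the same time. It is obtained by squaring the first-order condition. The proof needs only the square roots of the condition numbers in the original assumptions on the weights.

Keywords: Functional linear regression, basis selection, weighted group lasso, first-order condition

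## 1. Introduction

Consider random functions $X$ and $Y$, with means $\mu_X$ and $\mu_Y$, that follow the model

$$Y(t)=\mu_Y(t)+\int_0^1\alpha(s,t)\{X(s)-\mu_X(s)\}\,ds+\epsilon(t),\qquad t\in[0,1]. \tag{1.1}$$

Here $\epsilon$ is noise, and the coefficient function is a finite sum

$$\alpha(s,t)=\sum_{k\in K}\sum_{m\in M}a_k^m\phi_k(s)\psi_m(t) \tag{1.2}$$

in known bases $\{\phi_k\}$ and $\{\psi_m\}$ of $L^2[0,1]$. The sets $K$, $M$ and the matrix $A=(a_k^m)$ are unknown.

Han and Shin (n.d.), hereafter HS, fit a larger coefficient matrix and penalize first its rows and then its columns, using the group penalty of Yuan and Lin (2006). Under conditions on the penalty weights, their Theorems 1 and 2 give a rate and a sparsity statement for each step. Their Corollary 3 concludes that the final estimator is $\sqrt n$-consistent. HS state these results without proofs. We recall a journal version (Han and Shin, 2015) that also treats the oracle property, but we have not been able to consult it. Our comparison is therefore with the established methods for results of this kind.

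The usual method takes two passes. It first derives a rate from the objective function, and then feeds that rate into a separate argument for sparsity (Fan and Li, 2001; Zou, 2006; Wang and Leng, 2008). Lian (2011) does this for functional regression, and Amann and Schneider (2018) give a compact version for the adaptive lasso. Another method solves an auxiliary problem on the true support and verifies that its solution is the unique solution of the full problem (Wainwright, 2009; Obozinski et al., 2011).

The proof below needs neither a preliminary rate nor an auxiliary problem. The subgradient of the penalty on the spurious groups has a non-negative inner product with the estimation error. Squaring the first-order condition in the inverse Gram norm therefore bounds both of them at once. The bound on the error is the rate, and the bound on the subgradient gives sparsity.

The ingredients have precedents. The squaring argument is the one behind firm nonexpansiveness of resolvents and proximal maps (Minty, 1962; Moreau, 1965). The closest statistical work we know is Zhang and Huang (2008), who use inverse Gram norms of subgradients to bound the number of variables selected by the lasso; see also Wei and Huang (2010) and Bellec and Zhang (2019, Section 7.1). The same inner product appears, together with a Schur complement, in van de Geer and Bühlmann (2009, Lemma 6.1). Our contribution is to reduce the results of HS to a single inequality of this type. No result from these papers is assumed.

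Section 2 describes the estimator and Section 3 states the results. Section 4 contains the proofs, and Section 5 comments on the argument and its scope.

## 2. Methodology

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, with noise terms $\epsilon_i$. As in HS, $\mathbb E\|X\|^2<\infty$, $\mathbb E\|\epsilon\|^2<\infty$, $\mathbb E\epsilon=0$, and $\epsilon$ is independent of $X$. The basis functions have unit norm, and neither they nor $\alpha$ depend on $n$. We take $K$ and $M$ to be the true index sets, so that $A$ has no zero row or column. The remark at the end of Section 4 covers redundant index sets.

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the $L^2$ structure for functions, the Euclidean one for vectors and the Hilbert–Schmidt one for matrices. For a matrix $C$, we write $C_{KM}$ for its $K\times M$ block, $C_{K\bullet}$ for its rows in $K$ and $C_{\bullet M}$ for its columns in $M$.

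### 2.1. Penalized least squares method

The candidate functions are $\phi_1,\dots,\phi_{J_K}$ and $\psi_1,\dots,\psi_{J_M}$. The numbers $J_K$ and $J_M$ may grow with $n$, and for large $n$ the candidates include all the functions in (1.2). Let $B$ be the $J_K\times J_M$ matrix obtained by padding $A$ with zeros. With scores $\zeta_k^i=\langle X_i-\bar X,\phi_k\rangle$, the loss of a matrix $C=(c_k^m)$ is

$$L_n(C)=\sum_{i=1}^n\Big\|Y_i-\bar Y-\sum_{k,m}c_k^m\zeta_k^i\psi_m\Big\|^2 .$$

Define two Gram matrices and a noise matrix by

$$[G]_k^{k'}=\frac1n\sum_{i=1}^n\zeta_k^i\zeta_{k'}^i,\qquad [\Sigma]_m^{m'}=\langle\psi_m,\psi_{m'}\rangle,\qquad [W]_k^m=\frac1n\sum_{i=1}^n\zeta_k^i\langle\epsilon_i,\psi_m\rangle .$$

HS denote $G$ by $n^{-1}ZZ^\top$ and $\Sigma$ by $\Sigma_{J_M}$. The $i$th residual at $B$ is $\epsilon_i-\bar\epsilon$, and $\sum_i\zeta_k^i=0$. Hence

$$n^{-1}L_n(B+\Delta)=n^{-1}L_n(B)+\langle\Delta,G\Delta\Sigma\rangle-2\langle W,\Delta\rangle . \tag{2.1}$$

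The matrix $\Sigma$ is positive definite because the $\psi_m$ are linearly independent. The conditions of HS involve the condition number of $G$, and so presuppose that $G$ is nonsingular with probability tending to one. We assume the same and work on that event.

### 2.2. Two-step procedure

Let $\hat\omega_k$ and $\hat\theta_m$ be the non-negative weights of criterion (2.4) in HS, on which their hypotheses are imposed. The weights may depend on the data in any way. Write $\mathbf c_k$ and $\mathbf c^m$ for the rows and columns of $C$.

The first step estimator $\widetilde B$ minimizes

$$n^{-1}L_n(C)+\sum_{k=1}^{J_K}\hat\omega_k\|\mathbf c_k\|,$$

and $\widehat K$ indexes its nonzero rows. The second step estimator $\widehat B$ minimizes

$$n^{-1}L_n(C)+\sum_{m=1}^{J_M}\hat\theta_m\|\mathbf c^m\|$$

among matrices whose rows outside $\widehat K$ vanish, and $\widehat M$ indexes its nonzero columns. By (2.1), both criteria are strictly convex and coercive, so the minimizers exist and are unique.

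Put $\widehat A=\widehat B_{\widehat K\widehat M}$. The oracle estimator $\breve A$ is the unpenalized least squares estimator that uses only the indices in $K\times M$.

## 3. Theory

Let $l_Z$ and $\kappa_Z$ be the smallest eigenvalue and the condition number of $G$, and let $r$ and $\rho$ be those of $\Sigma$. HS state their results for general bases and in a sharper form for orthonormal bases. To treat both together, set

$$(d_K,d_M)=\begin{cases}(1,1)&\text{if both bases are orthonormal},\\ (J_K,J_M)&\text{otherwise.}\end{cases}$$

In the orthonormal case we also have $r=\rho=1$. With maxima taken over candidate indices, the conditions on the weights are

(C1) (i) $\max_{k\in K}\hat\omega_k=o_p(n^{-1/2})$; (ii) $\max_{k\notin K}\hat\omega_k^{-1}(d_Kd_M/n)^{1/2}(\kappa_Z\rho)^{1/2}=o_p(1)$.

(C2) (i) $\max_{m\in M}\hat\theta_m=o_p(n^{-1/2})$; (ii) $\max_{m\notin M}\hat\theta_m^{-1}(d_M/n)^{1/2}\rho^{1/2}=o_p(1)$.

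The conditions of HS have $\kappa_Z\rho$ and $\rho$ in place of their square roots. Condition numbers are at least one, so their conditions imply these. The following statements hold in the setting of Section 2 and are numbered as in HS.

**Theorem 1.** *If (C1) holds, then $P(\widehat K=K)\to1$ and*

$$\|\widetilde B-B\|=O_p\big(n^{-1/2}d_K^{1/2}d_M^{1/2}l_Z^{-1}r^{-1}\big). \tag{3.1}$$

**Theorem 2.** *If (C1) and (C2) hold, then $P(\widehat M\subseteq M)\to1$ and*

$$\|\widehat B-B\|=O_p\big(n^{-1/2}d_M^{1/2}r^{-1}\big). \tag{3.2}$$

These bounds control the whole error matrix. They therefore hold uniformly over its rows and over its columns, which is the form given by HS.

**Corollary 3.** *If (C1) and (C2) hold, then $P(\widehat K=K,\ \widehat M=M)\to1$, and on this event*

$$\|\widehat A-A\|=O_p(n^{-1/2}),\qquad \|\widehat A-\breve A\|=o_p(n^{-1/2}).$$

The last assertion is the oracle property that HS mention as further work. It requires no extra argument here, and we claim no priority for it.

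## 4. Proofs

### 4.1. A deterministic inequality

Consider a Euclidean space whose coordinates are partitioned into groups, and write $x_g$ for the part of a vector $x$ in group $g$.

**Lemma 4.** *Let $T$ be a symmetric positive definite operator with smallest and largest eigenvalues $\tau_-$ and $\tau_+$. Let $\beta$ and $\xi$ be vectors, let $I$ be a set of groups outside which $\beta$ vanishes, and let $w_g\ge0$. Suppose that $\delta$ minimizes*

$$\langle\delta,T\delta\rangle-2\langle\xi,\delta\rangle+\sum_g w_g\|\beta_g+\delta_g\|,$$

*and put $c=2\|\xi\|+\sum_{g\in I}w_g$. Then*

*(a) $\|(T\delta-\xi)_g\|\le w_g/2$ for every $g$;*

*(b) $\|\delta\|\le c/(2\tau_-)$;*

*(c) $\delta_g=0$ for every $g\notin I$ with $w_g>c\,(\tau_+/\tau_-)^{1/2}$.*

*Proof.* Put $s=2(\xi-T\delta)$. If $\beta_g+\delta_g\ne0$, differentiating in group $g$ gives $s_g=w_g(\beta_g+\delta_g)/\|\beta_g+\delta_g\|$. Otherwise, the one-sided derivative in the direction $s_g$ gives $\|s_g\|\le w_g$. This first-order condition contains (a).

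Let $z$ be $s$ with the groups in $I$ set to zero. Then $\langle z,\delta\rangle=\sum_{g\notin I}w_g\|\delta_g\|\ge0$. Also, the vector $v=z+2T\delta=2\xi-(s-z)$ has norm at most $c$. Therefore

$$\frac{\|z\|^2}{\tau_+}+4\tau_-\|\delta\|^2\ \le\ \langle z,T^{-1}z\rangle+4\langle z,\delta\rangle+4\langle\delta,T\delta\rangle\ =\ \langle v,T^{-1}v\rangle\ \le\ \frac{c^2}{\tau_-}. \tag{4.1}$$

The second term on the left gives (b). The first gives (c), because $g\notin I$ and $\delta_g\neq0$ force $w_g=\|z_g\|\le\|z\|$. $\square$

### 4.2. Proofs of the main results

We need two elementary probabilistic facts. First, the $\epsilon_i$ are centered and are independent of one another and of the scores. Thus

$$\mathbb E([W]_k^m)^2=n^{-2}\sum_{i=1}^n\mathbb E(\zeta_k^i)^2\,\mathbb E\langle\epsilon,\psi_m\rangle^2\le n^{-1}\,\mathbb E\langle X,\phi_k\rangle^2\,\mathbb E\langle\epsilon,\psi_m\rangle^2 .$$

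Sum over the entries, using the Cauchy–Schwarz inequality for general bases and Bessel's inequality for orthonormal ones. Markov's inequality then gives

$$\|W\|=O_p\big(\sqrt{d_Kd_M/n}\big),\qquad \|W_{K\bullet}\|=O_p\big(\sqrt{d_M/n}\big),\qquad \|W_{KM}\|=O_p(n^{-1/2}). \tag{4.2}$$

Second, by the law of large numbers, $G_{KK}$ converges in probability to the covariance matrix of $(\langle X,\phi_k\rangle)_{k\in K}$. This limit is nonsingular. Otherwise some nontrivial combination of these variables would be almost surely constant, and $G$ would be almost surely singular for all large $n$. Hence

$$\|G_{KK}\|+\|G_{KK}^{-1}\|=O_p(1). \tag{4.3}$$

*Proof of Theorem 1.* By (2.1), Lemma 4 applies to $\delta=\widetilde B-B$, with rows as groups and

$$T\Delta=G\Delta\Sigma,\qquad \beta=B,\qquad \xi=W,\qquad I=K,\qquad w_k=\hat\omega_k .$$

The eigenvalues of $T$ are the products of those of $G$ and $\Sigma$, so $\tau_-=l_Zr$ and $\tau_+/\tau_-=\kappa_Z\rho$. By (4.2) and (C1)(i), $c=O_p(\sqrt{d_Kd_M/n})$. Part (b) now gives (3.1), and part (c) with (C1)(ii) gives $P(\widehat K\subseteq K)\to1$.

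On that event the rows of $\delta$ outside $K$ vanish. By (a) and (C1)(i), the $K\times M$ block of $T\delta$ satisfies

$$G_{KK}\big(\widetilde B_{K\bullet}\Sigma_{\bullet M}-A\Sigma_{MM}\big)=W_{KM}+o_p(n^{-1/2}). \tag{4.4}$$

By (4.2) and (4.3), $\widetilde B_{K\bullet}\Sigma_{\bullet M}$ converges in probability to $A\Sigma_{MM}$. This fixed matrix has no zero row, since $A$ has none and $\Sigma_{MM}$ is invertible. Hence $P(K\subseteq\widehat K)\to1$. $\square$

*Proof of Theorem 2.* On the event $\widehat K=K$, Lemma 4 applies to $\delta=(\widehat B-B)_{K\bullet}$, with columns as groups and

$$T\Delta=G_{KK}\Delta\Sigma,\qquad \beta=B_{K\bullet},\qquad \xi=W_{K\bullet},\qquad I=M,\qquad w_m=\hat\theta_m .$$

By (4.3), $\tau_-^{-1}=O_p(r^{-1})$ and $\tau_+/\tau_-=O_p(\rho)$. By (4.2) and (C2)(i), $c=O_p(\sqrt{d_M/n})$. Part (b) gives (3.2), and part (c) with (C2)(ii) gives $P(\widehat M\subseteq M)\to1$. $\square$

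*Proof of Corollary 3.* With probability tending to one, $\widehat K=K$ and $\widehat B$ vanishes outside $K\times M$. Part (a) for the second step and (C2)(i) then give

$$G_{KK}(\widehat B_{KM}-A)\Sigma_{MM}=W_{KM}+o_p(n^{-1/2}).$$

By (2.1), $\breve A$ satisfies the same equation without the remainder. The matrix $\Sigma_{MM}$ is fixed and invertible, so (4.2) and (4.3) yield

$$\widehat B_{KM}=\breve A+o_p(n^{-1/2})=A+O_p(n^{-1/2}).$$

Since $A$ has no zero column, $\widehat M=M$ and $\widehat A=\widehat B_{KM}$ with probability tending to one. $\square$

*Remark.* The conclusions of HS also hold if $A$ has zero rows or columns. The proof of (3.1) is unchanged. By (4.4), with probability tending to one $\widehat K$ is a subset of $K$ that contains the index of every nonzero row of $A$. Now use $\widehat K$ in place of $K$ in the second step. This is legitimate because Lemma 4 is deterministic, deleting rows cannot increase the norms in (4.2), and the eigenvalues of $G_{\widehat K\widehat K}$ lie between the extreme eigenvalues of $G_{KK}$. (If $\widehat K$ is empty, then $\widehat B=B=0$.) We obtain Theorem 2 and $\|\widehat B-B\|=O_p(n^{-1/2})$, with $\widehat B$ vanishing outside $K\times M$ with probability tending to one.

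## 5. Discussion

The notation of Lemma 4 makes the comparison with the two-pass method concrete. That method compares the objective at $\delta$ and at $0$ to obtain $\|\delta\|\le c/\tau_-$. It then substitutes this into the first-order condition to obtain $\|s_g\|\le2\|\xi\|+2c\,\tau_+/\tau_-$. Passing through $\|\delta\|$ costs the full condition number, which matches the factors $\kappa_Z\rho$ and $\rho$ in HS. Inequality (4.1) replaces both passes and costs only the square root. We do not claim that (C1) and (C2) are necessary.

The bound (3.1) need not tend to zero under (C1), so it cannot by itself show that the first step keeps the true rows. Equation (4.4) settles this without any further restriction on $J_K$, $J_M$, $l_Z$ or $r$. The same block of the first-order condition, taken in the second step, gives the parametric rate.

Finally, the proof uses minimality only through the first-order condition. Suppose the two steps use non-decreasing penalty functions $p$ and $q$ that are differentiable on $[0,\infty)$. Any local minimizers satisfy that condition with weights $\hat\omega_k=p'(\|\tilde{\mathbf b}_k\|)$ and $\hat\theta_m=q'(\|\hat{\mathbf b}^m\|)$. The results thus apply to them whenever these weights satisfy (C1) and (C2). Verifying the conditions for a particular penalty or tuning rule is a separate question, which we do not treat.

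## Selected references

AMANN, N. and SCHNEIDER, U. (2018). Asymptotic confidence regions based on the adaptive Lasso with partial consistent tuning. arXiv:1810.02665.

BELLEC, P. C. and ZHANG, C.-H. (2019). De-biasing the Lasso with degrees-of-freedom adjustment. arXiv:1902.08885.

FAN, J. and LI, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, **96** 1348–1360.

HAN, K. and SHIN, H. (n.d.). Functional linear regression for functional response via sparse basis selection. Short paper, Seoul National University and Bell Labs Seoul.

HAN, K. and SHIN, H. (2015). Functional linear regression for functional response via sparse basis selection. *Journal of the Korean Statistical Society*, **44**. Cited from memory.

LIAN, H. (2011). Shrinkage estimation and selection for multiple functional regression. arXiv:1108.3904.

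MINTY, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, **29** 341–346.

MOREAU, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, **93** 273–299.

OBOZINSKI, G., WAINWRIGHT, M. J. and JORDAN, M. I. (2011). Support union recovery in high-dimensional multivariate regression. *The Annals of Statistics*, **39** 1–47.

VAN DE GEER, S. and BÜHLMANN, P. (2009). On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics*, **3** 1360–1392.

WAINWRIGHT, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, **55** 2183–2202.

WANG, H. and LENG, C. (2008). A note on adaptive group lasso. *Computational Statistics & Data Analysis*, **52** 5277–5286.

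WEI, F. and HUANG, J. (2010). Consistent group selection in high-dimensional linear regression. *Bernoulli*, **16** 1369–1384.

YUAN, M. and LIN, Y. (2006). Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society: Series B*, **68** 49–67.

ZHANG, C.-H. and HUANG, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *The Annals of Statistics*, **36** 1567–1594.

ZOU, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association*, **101** 1418–1429.
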